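# Binary Operations On $\overline R$ Admitting A Lagrange Duality Theorem

Claude

*Autonomous unpublished manuscript*

We study for which binary operations $*$ on $\overline R=[-\infty,+\infty]$ the dualities of Martínez-Legaz and Singer have no duality gap under linear constraints. For affine multipliers we consider all commutative, infimum-preserving operations with a neutral element. Up to an affine change of scale, exactly four of them give no gap in all feasible polyhedral problems on polytopes: the sum, the maximum and two products. Neither continuity nor associativity is assumed. For linear multipliers we consider operations whose Young kernel is finite, continuous and strictly increasing, with no vanishing $2\times2$ minor. The duality theorem, under the usual interior point condition, then holds if and only if no $3\times3$ minor has the sign of the $2\times2$ minors. If each row of the kernel has a zero, this condition is also equivalent to a Fenchel–Moreau theorem for inf-compact functions $R^n\to R\cup\{+\infty\}$. We solve the condition for group operations, and obtain an infinite-dimensional family for which both theorems hold.

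*Keywords:* Generalized conjugation, Lagrange duality, Hahn–Banach theorem, sign regularity.

*2020 Mathematics Subject Classification:* 49N15, 52A01, 46A22, 06A15.

## 1. Introduction

A conjugation is useful in optimization through the duality theorems that it yields. Martínez-Legaz and Singer [14] developed a conjugation theory for the binary operations $*$ on $\overline R$ which satisfy *condition* $(\alpha)$, that is,

$$(\inf_{i\in I}t_i)*u=\inf_{i\in I}(t_i*u)\tag{1.1}$$

for all families, including the empty one. Let $W$ be a set of real functions, called *multipliers*, on a vector space $E$. Then

$$f^\Delta(a)=-\inf_{x\in E}\{f(x)*a(x)\}\qquad(f\in\overline R^E,\ a\in W)\tag{1.2}$$

defines a *duality*, i.e., a mapping which turns infima into suprema. For commutative $*$ this is formula (4.6) of [14], with the coupling function $-a(x)$. Three cases are classical:

a) addition, which gives Fenchel conjugation and convex programming [15], [17];

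b) the maximum $\vee$, which gives quasi-convex conjugation [7], [12];

c) multiplication, which gives polarities and fractional programming [4], [13].

The representation theorems of [14] hold for a very large class of operations. In the cases a)–c) one has something more, namely a duality theorem. If $f$ equals its second dual, $C$ is convex and $L$ is an affine subspace, then, under suitable qualifications,

$$\inf_{x\in C\cap L}\{f(x)*a(x)\}=\sup_{\substack{a'\in W\\ a'=a\text{ on }L}}\ \inf_{x\in C}\{f(x)*a'(x)\}\qquad(a\in W).\tag{1.3}$$

For $L=\{x\mid Ax=c\}$ the right side is the dual problem of the Lagrangian $f(x)*(a(x)+\langle y,Ax-c\rangle)$. In the present paper we shall ask which operations have such a theorem.

Earlier work addresses different questions. In abstract convexity, conditions for a zero gap are placed on the individual problem (see e.g. [3], [8]). The uniqueness theorems of Artstein-Avidan and Milman [1], [2] start from a given class of convex functions, whereas here the class varies with $*$. The closest results come from optimal transport. Loeper [10] showed that the sign of the tensor of Ma, Trudinger and Wang [11] governs generalized convexity for smooth couplings. Nguyen [16] computed this tensor for $C^4$ functions of a bilinear form, and found those for which it vanishes on null vectors. Our condition (4.5) is a derivative-free counterpart of that sign condition (see remark 6.3). We shall not use these results.

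In Section 2 we shall fix the notation and describe four examples.

In Section 3 we shall take affine multipliers. We shall prove that, among the commutative operations with $(\alpha)$ and a neutral element, these four examples and their affine rescalings are the only ones satisfying (1.3) for all feasible polyhedral problems on polytopes (theorem 3.7). In this setting the list a)–c) is therefore complete.

In Section 4 we shall take linear multipliers, for which the answer is quite different. Here $*$ is described by the kernel $K$ of its Young inequality. We assume that $K$ is finite, continuous and strictly increasing, with no vanishing $2\times2$ minor. Then (1.3) holds for $C=E$ and linear subspaces, under an interior point condition, precisely when the $3\times3$ minors of $K$ satisfy a sign condition (theorem 4.6). Operations with other kernels are not classified.

In Section 5 we shall assume, in addition, that each row of $K$ has a zero. The same sign condition then holds if and only if a two-point Jensen inequality characterizes the inf-compact functions $R^n\to R\cup\{+\infty\}$ which equal their second duals (theorem 5.1).

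Finally, in Section 6 we shall solve the sign condition for the kernels $k(t+s)$ of the above class. The solutions are automatically of class $C^2$, and are described by a concave function of one variable (theorem 6.1). This gives an infinite-dimensional family of $*$-dualities, in the sense of [14], to which both theorems 4.6 and 5.1 apply.

## 2. Elementary functions and the duality formula

Throughout, $*$ satisfies $(\alpha)$ in each of its two variables. Hence it is non-decreasing in each variable and $+\infty$ is absorbing. For $b\in R$ let

$$l_b(u)=\min\{t\in\overline R\mid t*u\ge b\},\qquad r_b(t)=\min\{u\in\overline R\mid t*u\ge b\}.\tag{2.1}$$

Thus $l_b(u)$ is the element $b*_lu$ of [14], proposition 2.6, and

$$l_b(u)\le t\iff t*u\ge b\iff r_b(t)\le u.\tag{2.2}$$

By (2.2), $l_b$ and $r_b$ are non-increasing and turn infima into suprema. They coincide if $*$ is commutative. If $e$ is a neutral element, then $r_b(e)=b$.

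**Definition 2.1.** The functions $l_b\circ a$, where $a\in W$ and $b\in R$, will be called *elementary*. A maximum of finitely many of them will be called *polyhedral*, and a supremum of any family of them *$\Delta$-convex*. We write $\operatorname{dom}f=\{f<+\infty\}$.

By (2.2), we have

$$f^\Delta(a)\le-b\iff l_b\circ a\le f\iff r_b\circ f\le a.\tag{2.3}$$

So the $\Delta$-convex functions are those which equal their second dual $f^{\Delta\Delta'}$.

**Definition 2.2.** We shall say that $(f,C,L)$ has *no gap* if (1.3) holds for every $a\in W$. We shall call it *exact* if, moreover, the supremum is always attained.

The inequality $\ge$ in (1.3) always holds. For commutative $*$ and $b,c\in R$, we shall use the non-decreasing function

$$\varphi_{b,c}=r_b\circ r_c:R\to\overline R.\tag{2.4}$$

The following four operations are commutative and associative, and satisfy $(\alpha)$.

**Example 2.3.** Let $*=\dot+$, the addition with $+\infty$ absorbing. Then $e=0$ and $\varphi_{b,c}(u)=u+b-c$.

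**Example 2.4.** Let $*=\vee$. Then $e=-\infty$, and $r_b(t)$ is $b$ for $t<b$ and $-\infty$ for $t\ge b$. If $c<b$, then $\varphi_{b,c}\equiv b$. Otherwise $\varphi_{b,c}$ is $b$ on $[c,+\infty)$ and $-\infty$ elsewhere.

**Example 2.5.** Let

$$t\otimes^-u=\begin{cases}-tu&\text{if }t,u\in[-\infty,0),\\ t\vee u&\text{otherwise.}\end{cases}\tag{2.5}$$

Then $e=-1$. For $b\ge0$, $r_b$ is as in example 2.4. For $b<0$, $r_b(t)$ is $-b/t$ for $t<0$ and $-\infty$ for $t\ge0$. Hence $\varphi_{b,c}(u)=(bu/c)\wedge0$ if $b,c<0$. In the other cases $\varphi_{b,c}$ is either a real constant, or a real constant on $[c,+\infty)$ and $-\infty$ elsewhere.

**Example 2.6.** Let

$$t\otimes^+u=\begin{cases}tu&\text{if }t,u\in(0,+\infty),\\ +\infty&\text{if }t\vee u=+\infty,\\ t\wedge u&\text{otherwise.}\end{cases}\tag{2.6}$$

Then $e=1$. Let $t<+\infty$. For $b>0$, $r_b(t)$ is $b/t$ if $t>0$ and $+\infty$ otherwise. For $b\le0$, it is $b$ if $t\ge b$ and $+\infty$ otherwise.

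## 3. Affine multipliers

In this section $*$ is commutative, $E=R^n$, and $W$ is the set of all affine functions.

**Definition 3.1.** We shall say that $*$ satisfies *condition* $(d)$ if $(f,C,\{x_0\})$ has no gap whenever $E=R$, $f$ is elementary, $C$ is a compact interval and $x_0\in C\cap\operatorname{dom}f$.

We call $\varphi:R\to\overline R$ *concave* if $\{(u,v)\in R^2\mid v<\varphi(u)\}$ is convex.

**Lemma 3.2.** *Let $*$ satisfy $(d)$ and let $b,c\in R$.*

a) *$\varphi_{b,c}$ is concave.*

b) *If $*$ has a real neutral element and $r_b(c)=+\infty$, then $r_c(u)*v\le b$ for all $u,v\in R$ with $r_c(u)<+\infty$.*

**Proof.** Let $f$ be the elementary function $r_c$ on $R$.

a) By (2.2), $v<\varphi_{b,c}(u)$ means that $f(u)*v<b$. Let $f(u_i)*v_i<b'<b$ for $i=1,2$, and let $(u_0,v_0)$ be a convex combination of the points $(u_i,v_i)$. Since $f$ is monotone, $f(u_0)<+\infty$. Suppose that $f(u_0)*v_0\ge b$. Then $(d)$ gives an affine $a'$ with $a'(u_0)=v_0$ and $f(u_i)*a'(u_i)\ge b'$ for $i=1,2$. Hence $a'(u_i)>v_i$ for both $i$, which is impossible.

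b) We have $f(e)=c$, and $c*v'<b$ for all real $v'$. So the right side of (1.3) is at most $b$ whenever $e\in C$. Apply $(d)$ with $x_0=u$ and $a\equiv v$. □

**Remark 3.3.** We shall use the following standard facts about a non-decreasing concave $\varphi:R\to\overline R$.

a) If $\varphi$ is bounded below, it is constant.

b) Suppose that $\varphi$ is finite and strictly increasing on a non-empty open interval $I$. Then $\varphi<+\infty$ everywhere, and $\varphi$ is continuous on $(\inf I,+\infty)$. Moreover, $\varphi$ is not a real constant on any non-degenerate interval to the left of $I$.

Let $S_b=r_b(\overline R)$, and let $U_b$ be the interior of $S_b\cap R$.

**Lemma 3.4.** *Let $*$ satisfy $(d)$. Then $S_b\cap R$ is an interval. If $U_b=(p,q)$ is non-empty, then $r_b$ is a decreasing involution of $U_b$, and one of the following holds:*

(I) *$r_b=q$ on $[-\infty,p]$ and $r_b=-\infty$ on $[q,+\infty]$;*

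(II) *$p,q\in R$, $r_b=+\infty$ on $[-\infty,p)$ and $r_b=p$ on $[q,+\infty)$.*

**Proof.** By (2.2), $r_b\circ r_b\le\mathrm{id}$ and $r_b\circ r_b\circ r_b=r_b$. So $r_b$ is a decreasing involution of $S_b$, and $S_b$ is the set of fixed points of $r_b\circ r_b$. A concave function lying below the identity fixes every point between two of its fixed points. Hence $S_b\cap R$ is an interval.

The points of $U_b$ are those points of $S_b$ which have infinitely many points of $S_b$ on each side. Hence $r_b(U_b)=U_b$. Since $r_b$ turns infima into suprema, $r_b(p)=q$, and so $q\in S_b$.

Now $r_b(q)\le p$ and $r_b(q)\in S_b$. If $r_b(q)=-\infty$, then $r_b(-\infty)=q$, and (I) follows by monotonicity. Otherwise $r_b(q)=p\in R$, and $q<+\infty$ because $r_b(+\infty)=-\infty$. For $t<p$ we have $r_b(r_b(t))=-\infty$, so $r_b(t)$ is an element of $S_b$ larger than $q$. For real $t\ge q$ we have $r_b(r_b(t))=q$, so $r_b(t)=p$. This is (II). □

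**Proposition 3.5.** *Let $*$ satisfy $(d)$. If $U_b\cap U_c\neq\emptyset$, then $U_b=U_c$. On this interval $r_b=A\circ r_c$, where $A$ is an increasing affine bijection of the interval.*

**Proof.** Write $U_b=(p,q)$, $U_c=(p',q')$ and $V=U_b\cap U_c$. The function $\varphi_{b,c}$ is an increasing bijection of $r_c(V)$ onto $r_b(V)$, with inverse $\varphi_{c,b}$. Both are concave, so $\varphi_{b,c}$ agrees on $r_c(V)$ with an affine function $A$. Remark 3.3 b) applies to both functions.

Suppose that $p>p'$, so that $p\in U_c$. If $r_b$ is of type (II), or if $q=+\infty$, then $\varphi_{b,c}(r_c(t))=r_b(t)=+\infty$ for $p'<t<p$, which is excluded. In the remaining case,

$$\lim_{u\uparrow q}\varphi_{c,b}(u)=r_c(p)<r_c(-\infty)=\varphi_{c,b}(q),$$

which contradicts continuity. By symmetry, $p=p'$.

Suppose that $q<q'$, so that $q\in U_c$. If $r_b$ is of type (II), then $\varphi_{b,c}$ equals the real number $p$ on $r_c((q,q'))$, which lies to the left of $r_c(V)$. If $r_b$ is of type (I), then $p=\lim_{t\uparrow q}r_b(t)=A(r_c(q))$ is real, and $\varphi_{c,b}$ equals the real number $r_c(q)$ on $(-\infty,p]$. Both are excluded by remark 3.3 b). By symmetry, $q=q'$. □

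**Lemma 3.6.** *Let $*$ satisfy $(d)$. Let $p\in[-\infty,+\infty)$ be such that $(-\infty)*v=v$ for all $v\ge p$. Then $t*v=t\vee v$ whenever $t\vee v\ge p$.*

**Proof.** The inequality $\ge$ follows from monotonicity. Let $p<c<b<+\infty$. Then $r_c(-\infty)=c$, $r_b(-\infty)=b$ and $r_c(c)=-\infty$. Hence $\varphi_{b,c}\ge r_b(c)>-\infty$, and therefore $\varphi_{b,c}$ is the constant $\varphi_{b,c}(c)=b$.

Since $\sup_{u\in R}r_c(u)=c$, it follows that $r_b(t)\ge b$ for all $t<c$. Letting $c\uparrow b$, we obtain $t*v<b$ whenever $t,v<b$. As $b>p$ is arbitrary, this gives the inequality $\le$. □

**Theorem 3.7.** *Let $*$ be a commutative binary operation on $\overline R$ which satisfies $(\alpha)$ and has a neutral element $e$. For affine multipliers, the following statements are equivalent:*

$1^\circ$. *$*$ satisfies condition $(d)$.*

$2^\circ$. *$(f,C,L)$ is exact whenever $f$ is polyhedral on some $R^n$, $C$ is a polytope, and $L$ is an affine subspace meeting $C\cap\operatorname{dom}f$.*

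$3^\circ$. *There is an increasing affine bijection $\theta$ of $R$, extended to $\overline R$, such that the operation $\theta^{-1}(\theta(t)*\theta(u))$ is one of $\dot+$, $\vee$, $\otimes^-$, $\otimes^+$.*

**Proof.** All three statements are invariant under such changes of scale, and $2^\circ\Rightarrow1^\circ$ is obvious.

$1^\circ\Rightarrow3^\circ$. Since $+\infty$ is absorbing, $e<+\infty$. If $e=-\infty$, then $*=\vee$ by lemma 3.6. So we may assume that $e=0$.

We first show that $U=U_0$ is non-empty. Otherwise $S_0\cap R=\{0\}$. For $t<0$ we have $r_0(t)>0$, hence $r_0(t)=+\infty$, and so $t*v<0$ for all $v<+\infty$. Let $b>0$. Then $r_b(0)=b$ and $r_b(b)=0$. Also, $r_b=+\infty$ on $[-\infty,0)$ and $0\le r_b\le b$ on $[0,+\infty)$. Thus $U_b=(0,b)$ for every $b>0$, which contradicts proposition 3.5.

The decreasing involution $r_0$ has a fixed point in $U$, and $r_0(0)=0$. Hence $0\in U$.

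Next, $U_b=U$ for every $b\in U$. Indeed, $b=r_b(0)\in S_b$, so by proposition 3.5 it is enough to find a second real point of $S_b$. For $b>0$ we take $r_b(b)\in[r_0(b),0]$. For $b<0$ we take $r_b(t)\in(0,r_0(t)]$, where $t\in U$ and $t<b$.

Hence $r_b=A_b\circ r_0$ on $U$, where $A_b$ is an increasing affine bijection of $U$ with $A_b(0)=b$. In particular, $U$ is unbounded. Since $r_b$ and $r_0$ are involutions,

$$r_0\circ A_b=A_b^{-1}\circ r_0\quad\text{on }U.\tag{3.1}$$

If $U$ is a half-line, with end point $-1/\lambda$, then $A_b$ fixes this point. If $U=R$ and $b\ne0$, then $A_b$ has no fixed point. Indeed, such a point would be unique, hence fixed by $r_0$ in view of (3.1), and hence equal to $0$. Putting $\lambda=0$ when $U=R$, we have in both cases

$$A_b(u)=b\diamond u,\quad\text{where}\quad b\diamond u=b+u+\lambda bu.$$

By (3.1), $r_0(b)=A_b^{-1}(0)$ is the inverse of $b$ in the group $(U,\diamond)$. So for $t,u,b\in U$ we have $t*u\ge b$ if and only if $t\diamond u\ge b$. Thus $*=\diamond$ on $U\times U$.

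If $\lambda=0$, then $*=\dot+$ by $(\alpha)$.

If $\lambda<0$, we rescale so that $U=(-\infty,0)$, $e=-1$ and $t*u=-tu$ on $U$. For $b<0$ we have $r_b(-\infty)=\sup U=0$. Hence $(-\infty)*0\ge0$, and $r_e$ maps $R$ into $[-\infty,0)$, with $r_e(0)=-\infty$.

Let $b>0$. Since $r_b\ge0$ on $[-\infty,0)$, the function $\varphi_{b,e}$ is bounded below, and so is constant. Thus $r_b(-\infty)=\varphi_{b,e}(0)=\varphi_{b,e}(e)=b$. It follows that $(-\infty)*v=v$ for all $v\ge0$. By lemma 3.6 and $(\alpha)$, $*=\otimes^-$.

If $\lambda>0$, we rescale so that $U=(0,+\infty)$, $e=1$ and $t*u=tu$ on $U$. Then $u*t\le0$ for $u\le0$ and $t<+\infty$. Let $c\le0$ be real. Since $r_1(c)=+\infty$, lemma 3.2 b) shows that $r_c(R)$ does not meet $U$. So, for real $u,t$, the inequality $u*t\ge c$ implies $u*0\ge c$. Consequently

$$u*t\le u*0\le u*1=u\qquad(u,t\in R,\ u\le0).\tag{3.2}$$

By (3.2), $r_b(c)=+\infty$ for every $b>c$. Lemma 3.2 b), with $u=c$ and $v=1$, gives $r_c(c)\le b$. Hence $r_c(c)\le c$, that is, $c*c\ge c$. Together with (3.2), this gives $c*t=c$ for all real $t\ge c$. By $(\alpha)$, $*=\otimes^+$.

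$3^\circ\Rightarrow2^\circ$. Let $f=\max_i r_{c_i}\circ a_i$, and let $b$ be the left side of (1.3). Then $b<+\infty$, and we may assume that $b$ is real. The function $F=r_b\circ f=\min_i\varphi_{b,c_i}\circ a_i$ satisfies $F\le a$ on $C\cap L$. We need an affine $a'$ with $a'=a$ on $L$ and $F\le a'$ on $C$.

We claim that there are a polytope $Q$, possibly empty, and a minimum $F_0$ of finitely many affine functions, such that

$$F=-\infty\text{ on }C\setminus Q,\qquad F\le F_0\text{ on }Q,\qquad F_0\le a\text{ on }Q\cap L.$$

For $\dot+$, $\vee$ and $\otimes^-$ this follows from examples 2.3–2.5.

For $\otimes^+$, the set $\operatorname{dom}f$ is given by $a_i>0$ (if $c_i>0$) and $a_i\ge c_i$ (if $c_i\le0$). Let $Q$ be the part of $C$ on which the corresponding weak inequalities hold. On $\operatorname{dom}f$, the function $F$ is either a real constant or $\min_{c_i>0}(b/c_i)a_i$. We take this expression as $F_0$. The last requirement holds because $C\cap L\cap\operatorname{dom}f$ is non-empty, and hence dense in $Q\cap L$.

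If $Q\cap L\neq\emptyset$, then $a'$ is given by the duality theorem of linear programming. Otherwise there is an affine $\ell$ with $\ell=0$ on $L$ and $\ell\ge1$ on $Q$, and we take $a'=a+N\ell$ with $N$ large. □

**Proposition 3.8.** *Let $*$ be one of the four operations. Let $f>-\infty$ be $\Delta$-convex, let $C$ be compact and convex, and let $L$ be an affine subspace meeting the relative interior of $C\cap\operatorname{dom}f$. Then $(f,C,L)$ has no gap.*

**Proof.** By (2.2), $f$ is lower semi-continuous and quasi-convex. For elementary $h$, the function $(x,v)\mapsto h(x)*v$ is quasi-convex by lemma 3.2 a). The same holds for $f$, since $t\mapsto t*v$ is continuous on $[-\infty,+\infty)$ for real $v$.

The operations $\dot+$, $\vee$ and $\otimes^-$ are continuous on $(-\infty,+\infty]\times R$. For them, $\sup_{a'}f(x)*a'(x)=+\infty$ when $x\notin L$. So (1.3) follows from Sion's minimax theorem [19], applied to $\arctan(f(x)*a'(x))$.

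For $\otimes^+$, let $b$ and $F$ be as in the preceding proof. On $C\cap\operatorname{dom}f$ the function $F$ is concave and larger than $-\infty$. It is finite at a relative interior point, and hence on the whole set. So [17], theorem 28.2, applied to the minimization of $a-F$ over $L$, gives $a'$. □

**Remark 3.9.** a) The duality theorems for the four operations are essentially classical. The new assertion is $1^\circ\Rightarrow3^\circ$. It shows, in particular, that the duality theorem forces $*$ to be associative. Hence $\Delta$ is a $*$-duality, by [14], theorem 4.9.

b) Multipliers $\theta\circ a$, with $\theta$ a fixed increasing bijection of $R$, reduce to affine ones by transporting $*$ along $\theta$. So an operation of the above class which is not order-isomorphic to one of the four, such as $\log(e^t+e^u)$, has a gap in every scale.

c) The boundedness of $C$ cannot be omitted in $2^\circ$. For $*=\vee$, take $C=R^2$, $f(x)=r_1(x_2)$, $L=\{x_2=0\}$ and $a(x)=x_1$. The two sides of (1.3) are $1$ and $-\infty$.

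## 4. Linear multipliers

From now on $*$ need not be commutative or have a neutral element. The space $E$ is locally convex, $W=E^*$, $C=E$, and $L$ is a linear subspace. We shall write the multipliers as $a=-w$.

**Definition 4.1.** The *Young kernel* of $*$ is

$$K(t,s)=-r_{-s}(t)\qquad(t\in\overline R,\ s\in R).\tag{4.1}$$

We shall call $*$ and $K$ *regular* if, on $R^2$, the kernel is finite, continuous and strictly increasing in each variable, and

$$K(t_1,s_1)K(t_2,s_2)-K(t_1,s_2)K(t_2,s_1)\neq0\qquad(t_1<t_2,\ s_1<s_2).\tag{4.2}$$

By continuity these minors have a common sign, which we denote by $\varepsilon$. The functions $K(t,\cdot)$ and $K(\cdot,s)$, for real $t$ and $s$, are the *rows* and *columns* of $K$.

By (2.3),

$$f^\Delta(-w)\le s\iff w(x)\le K(f(x),s)\quad\text{for all }x\in E.\tag{4.3}$$

The elementary functions are the functions $h_{w,s}$ defined by $h_{w,s}(x)\le t\Leftrightarrow w(x)\le K(t,s)$. For $\dot+$ we have $K(t,s)=t+s$ and $\varepsilon=-1$.

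**Remark 4.2.** a) Every continuous $K:R^2\to R$ which increases in each variable is a Young kernel. Indeed, put $K(-\infty,s)=\inf_tK(t,s)$, $K(+\infty,s)=+\infty$ and $t*u=\sup\{b\in R\mid -u\le K(t,-b)\}$.

b) By (4.3), exactness is a Hahn–Banach theorem: an elementary minorant of $f$ on $L$ extends to an elementary minorant on $E$, with the same $s$.

**Definition 4.3.** We shall say that $f$ satisfies *Jensen's inequality for $K$* if, for all $t_1,t_2,t\in R$ and $\lambda_1,\lambda_2\ge0$ such that $\lambda_1K(t_1,\cdot)+\lambda_2K(t_2,\cdot)\le K(t,\cdot)$, we have

$$f(x_1)\le t_1,\quad f(x_2)\le t_2\quad\Longrightarrow\quad f(\lambda_1x_1+\lambda_2x_2)\le t.\tag{4.4}$$

Each $h_{w,s}$ satisfies (4.4), and hence so does every $\Delta$-convex function. For $\dot+$, (4.4) is ordinary convexity.

Our criterion will be the following sign regularity condition, in the terminology of [9]:

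$$\varepsilon\det\big(K(t_i,s_j)\big)_{i,j=1}^3\le0\qquad(t_1<t_2<t_3,\ s_1<s_2<s_3).\tag{4.5}$$

**Lemma 4.4.** *Let $K$ be regular.*

a) *Let $t_1<t_2<t_3$ and $\sigma<\sigma'$. There are unique $\xi_1,\xi_3$ for which*

$$D=K(t_2,\cdot)-\xi_1K(t_1,\cdot)-\xi_3K(t_3,\cdot)$$

*vanishes at $\sigma$ and $\sigma'$, and they are positive. For $s\neq\sigma,\sigma'$, inequality (4.5) for the columns $\sigma,\sigma',s$, taken in increasing order, means that $D(s)\le0$ if $\sigma<s<\sigma'$, and that $D(s)\ge0$ otherwise.*

b) *A linear combination of two rows which is non-negative at two points is non-negative between them.*

*The same statements hold with rows and columns interchanged.*

**Proof.** a) By Cramer's rule, $\xi_1$ and $\xi_3$ are quotients of minors (4.2). Replace the middle row of the determinant by $D$, and expand along it.

b) Let $s_1<s_2<s_3$. If the two rows are distinct, then on these rows the column $s_2$ is a positive combination of the columns $s_1$ and $s_3$, by a) for columns. If the rows coincide, the combination is monotone. □

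**Lemma 4.5.** *Let $K$ be regular and satisfy (4.5), and let $t_1<t_3$ and $s_0$ be real. Consider the pairs $(t,\xi)$, with $t\in[t_1,t_3]$ and $\xi=(\xi_1,\xi_3)\in R_+^2\setminus\{0\}$, such that*

$$\xi_1K(t_1,\cdot)+\xi_3K(t_3,\cdot)\le K(t,\cdot),\quad\text{with equality at }s_0.\tag{4.6}$$

a) *Every $t\in[t_1,t_3]$ occurs in such a pair.*

b) *Every ray in the open positive quadrant contains the vector $\xi$ of such a pair.*

**Proof.** Put $v(s)=(K(t_1,s),K(t_3,s))$. For $0<\eta<1$ define $\xi^\eta(t)$ by requiring $\langle\xi^\eta(t),v(s)\rangle=K(t,s)$ for $s=s_0$ and $s=s_0+\eta$. As $t$ goes from $t_1$ to $t_3$, this vector moves continuously from $(1,0)$ to $(0,1)$ through the open positive quadrant. By lemma 4.4 a),

$$\langle\xi^\eta(t),v(s)\rangle\le K(t,s)\qquad(s\notin(s_0,s_0+\eta)).$$

Thus the products of $\xi^\eta(t)$ with $v(s_0\pm1)$ are bounded above, and its product with $v(s_0)$ is bounded. The vectors $v(s_0\pm1)$ are independent, and $v(s_0)$ is a positive combination of them. Hence the vectors $\xi^\eta(t)$ are uniformly bounded.

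For a) take $t_\eta=t$. For b) choose $t_\eta$ so that $\xi^\eta(t_\eta)$ lies on the given ray. Any cluster point $(t,\xi)$ of $(t_\eta,\xi^\eta(t_\eta))$, as $\eta\to0$, satisfies (4.6). Finally, $\xi\ne0$, since $K(t,\cdot)$ has no minimum. □

**Theorem 4.6.** *Let $*$ be regular. For linear multipliers, the following statements are equivalent:*

$1^\circ$. *$(f,E,L)$ is exact for every locally convex $E$, every linear subspace $L$, and every $\Delta$-convex $f$ which is bounded above near some point of $L$.*

$2^\circ$. *$(f,R^2,L)$ has no gap whenever $L$ is a line through $0$ and $f$ is a maximum of two elementary functions, bounded above near some point of $L$.*

$3^\circ$. *$K$ satisfies (4.5).*

$4^\circ$. *For every positive combination $g$ of two rows and every $s_0\in R$, there are $\lambda>0$ and $t\in R$ such that $g\le\lambda K(t,\cdot)$, with equality at $s_0$.*

**Proof.** The implication $1^\circ\Rightarrow2^\circ$ is obvious, and $3^\circ\Rightarrow4^\circ$ follows from lemma 4.5 b).

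$2^\circ\Rightarrow3^\circ$. Let $t_1<t_2<t_3$ and $s_1<s_2<s_3$. Let $\xi=(\xi_1,\xi_3)$ be given by lemma 4.4 a), for $\sigma=s_1$ and $\sigma'=s_3$. On $R^2$ put

$$w_j=(K(t_1,s_j),K(t_3,s_j)),\qquad f=h_{w_1,s_1}\vee h_{w_3,s_3},\qquad L=R\xi.$$

Then $f(1,0)\le t_1$ and $f(0,1)\le t_3$. Also, $w_j(\xi)=K(t_2,s_j)<K(t_3,s_j)$ for $j=1,3$, so $f\le t_3$ near $\xi$.

Choose a linear form $w$ with $w(\xi)=K(t_2,s_2)$. If $\mu,t\in R$ and $f(\mu\xi)\le t$, then $K(t,\cdot)-\mu K(t_2,\cdot)$ is non-negative at $s_1$ and $s_3$. By lemma 4.4 b), it is non-negative at $s_2$. Hence $w\le K(f(\cdot),s_2)$ on $L$.

By $2^\circ$, for each $s>s_2$ there is a linear form $w'$ with $w'=w$ on $L$ and $w'\le K(f(\cdot),s)$ on $R^2$. Therefore

$$K(t_2,s_2)=w'(\xi)\le\xi_1K(t_1,s)+\xi_3K(t_3,s).$$

Letting $s\downarrow s_2$, we obtain $D(s_2)\le0$, which is (4.5).

$4^\circ\Rightarrow1^\circ$. Let $s\in R$, and let $w\in E^*$ satisfy $w\le K(f(\cdot),s)$ on $L$. Consider the cone

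$$P=\{(\lambda x,y)\in E\times R\mid\lambda>0,\ t\in R,\ f(x)\le t,\ y\ge\lambda K(t,s)\}.$$

Take two of its points, with data $(\lambda_i,x_i,t_i)$, $i=1,2$. Apply $4^\circ$ to $g=\lambda_1K(t_1,\cdot)+\lambda_2K(t_2,\cdot)$ at $s_0=s$. By (4.4), the point $x=(\lambda_1x_1+\lambda_2x_2)/\lambda$ satisfies $f(x)\le t$. Since $g(s)=\lambda K(t,s)$, the sum of the two points belongs to $P$. Thus $P$ is convex.

Let $f\le t_0\in R$ on a neighbourhood of $x_0\in L$. Then $L\times R$ contains an interior point of $P$. The form $(x,y)\mapsto y-w(x)$ is non-negative on $P\cap(L\times R)$. By Krein's extension theorem ([18], V.5.4), its restriction to $L\times R$ has a continuous linear extension which is non-negative on $P$. So the set

$$W_s=\{w'\in E^*\mid w'=w\text{ on }L,\ w'\le K(f(\cdot),s)\text{ on }E\}$$

is non-empty. This proves exactness when the left side of (1.3) is real. The case of the value $-\infty$ is trivial.

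If that value is $+\infty$, then all the sets $W_s$ are non-empty. They are nested and weak$^*$ closed. They are also equicontinuous, since their members are uniformly bounded above near $x_0$ and have a fixed value at $x_0$. Hence they have a common point, at which the supremum is attained. □

**Corollary 4.7.** *A regular kernel $K$ has the properties of* theorem 4.6 *if and only if the transposed kernel $(t,s)\mapsto K(s,t)$ has them.*

**Proof.** Both (4.2) and (4.5) are symmetric. □

**Remark 4.8.** a) By (4.3), the transposed kernel is that of the dual mapping $\Delta'$. So, for regular operations on finite-dimensional spaces, the duality theorem holds for $\Delta$ if and only if it holds for $\Delta'$.

b) The function $K(f(\cdot),s)$ need not be convex. Only the cone generated by its epigraph is. The use of a condition such as $4^\circ$ in place of convexity goes back to Fan's convex-like families [5].

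## 5. Second duals and Jensen's inequality

In order to apply theorem 4.6, one must be able to recognize the $\Delta$-convex functions. For addition this is the role of the Fenchel–Moreau theorem. We call $f$ *inf-compact* if all the sets $\{f\le t\}$, $t\in R$, are compact.

**Theorem 5.1.** *Let $*$ be regular, and suppose that each row of $K$ has a zero. The following statements are equivalent:*

$1^\circ$. *$K$ satisfies (4.5).*

$2^\circ$. *For every $n$, an inf-compact function $f:R^n\to R\cup\{+\infty\}$ equals $f^{\Delta\Delta'}$ if and only if it satisfies Jensen's inequality for $K$.*

$3^\circ$. *The same holds for $n=1$.*

**Proof.** Given $t_1<t_2$, choose $s_1<s_2$ with $K(t_2,s_1)=K(t_1,s_2)=0$. The corresponding minor is negative, so $\varepsilon=-1$. Also, every real constant $m$ is elementary, since $m=h_{0,s}$ when $K(m,s)=0$.

$1^\circ\Rightarrow2^\circ$. Let $f\not\equiv+\infty$ satisfy (4.4), let $m=\min f$, and let $t_0<f(x_0)$ be real. We seek an elementary minorant of $f$ which exceeds $t_0$ at $x_0$. If $t_0<m$, the constant $m$ will do. Otherwise, increasing $t_0$ slightly, we may assume that $t_0>m$.

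The set $C_0=\{f\le t_0\}$ is compact and, by (4.4), convex. Choose a linear form $w$ and a number $v\ne0$ with

$$\max_{C_0}w<v<w(x_0).\tag{5.1}$$

The set $S=\{s\mid vK(t_0,s)>0\}$ is an open half-line. Its end point $s_*$ is the zero of $K(t_0,\cdot)$. For $s\in S$ put

$$y_s(t)=v\,K(t,s)/K(t_0,s).$$

Let $S_-$ (respectively, $S_+$) be the set of those $s\in S$ for which there are $x$ and a real $t<t_0$ (respectively, $t>t_0$) with $f(x)\le t$ and $w(x)>y_s(t)$. Both sets are open. Also $S_-\neq\emptyset$, because $y_s(m)\to-\infty$ as $s\to s_*$.

The two sets are disjoint. Suppose that $s$ belongs to both, with witnesses $(x_1,t_1)$ and $(x_3,t_3)$. By lemma 4.5 a), there is a vector $\xi$ satisfying (4.6) with $t=t_0$ and $s_0=s$. By (4.4), $\xi_1x_1+\xi_3x_3\in C_0$. But $w$ is at least $y_s(t_0)=v$ at this point, which contradicts (5.1).

Next, $S_-\ne S$. Suppose the contrary. Since $\varepsilon=-1$, for fixed $t<t_0$ the value $y_s(t)$ increases as $s$ moves away from $s_*$. So the sets

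$$\{(x,t)\mid f(x)\le t\le t_0,\ w(x)\ge y_s(t)\}\qquad(s\in S)$$

are non-empty, compact and nested. Let $(x,t)$ be a common point. By (5.1), $t<t_0$.

Let $\rho$ be the monotone limit of $K(t,s)/K(t_0,s)$ as $|s|\to\infty$ in $S$. Then $0<\rho\le1$ if $v>0$, and $1\le\rho<+\infty$ if $v<0$. In both cases $w(x)\ge v\rho$. For fixed $s'$, and $s\in S$ with $|s|$ large, the negativity of the minors gives

$$K(t,s')\le\frac{K(t,s)}{K(t_0,s)}\,K(t_0,s').$$

Hence $K(t,\cdot)\le\rho K(t_0,\cdot)$. By (4.4), $x/\rho\in C_0$, which again contradicts (5.1).

Since $S$ is connected, some $s\in S$ lies in neither $S_-$ nor $S_+$. The form $w'=K(t_0,s)w/v$ then satisfies $w'\le K(f(\cdot),s)$ and $w'(x_0)>K(t_0,s)$. So $h_{w',s}$ is the required minorant.

The implication $2^\circ\Rightarrow3^\circ$ is obvious.

$3^\circ\Rightarrow1^\circ$. Let $t_1<t_2<t_3$ and $s_1<s_2<s_3$. Let $g$ be the positive combination of the columns $s_1,s_3$ which agrees with the column $s_2$ at $t_1$ and $t_3$. Choose a positive multiple $g_0$ of a column such that $-g_0(t_1)\le g(t_1)$. Define $f$ on $R$ by

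$$\{f\le t\}=[-g_0(t),g(t)]\quad(t\ge t_1),\qquad\{f\le t\}=\emptyset\quad(t<t_1).$$

The condition $t\ge t_1$ says that a certain column is non-negative at $t$. So $f$ satisfies (4.4). It is inf-compact, and hence $\Delta$-convex by $3^\circ$.

Let $x>g(t_2)$. There are real $w$ and $s$ with $wx>K(t_2,s)$ and $wg(t_i)\le K(t_i,s)$ for $i=1,2,3$. The case $i=2$ gives $w>0$. The cases $i=1,3$, together with lemma 4.4 b) for columns, give $wK(t_2,s_2)\le K(t_2,s)$. Hence $x>K(t_2,s_2)$. Thus $g(t_2)\ge K(t_2,s_2)$, which is (4.5) by lemma 4.4 a) for columns. □

## 6. Group operations and further examples

Suppose that $(R,*)$ is a group, as in [13]. By Hölder's theorem, $t*u=\theta^{-1}(\theta(t)\mathbin{\dot+}\theta(u))$ for some increasing bijection $\theta$. Hence

$$K(t,s)=k(\theta(t)+k^{-1}(s)),\qquad\text{where}\quad k(\tau)=-\theta^{-1}(-\tau).\tag{6.1}$$

Regularity and (4.5) are not affected by increasing changes of the variables $t$ and $s$. So it remains to study the kernels $k(t+s)$.

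**Theorem 6.1.** *Let $k:R\to R$ be continuous and strictly increasing, and let $K(t,s)=k(t+s)$. The following statements are equivalent:*

$1^\circ$. *$K$ is regular and has the properties of* theorem 4.6.

$2^\circ$. *$k$ is of class $C^2$, $k'>0$, the function $z=k/k'$ is strictly monotone, and*

$$k''=k'\,\phi(k/k')\tag{6.2}$$

*for some concave function $\phi$ on the open interval $z(R)$.*

**Proof.** $1^\circ\Rightarrow2^\circ$. For $\delta>0$, the minor $k(\tau-\delta)k(\tau+\delta)-k(\tau)^2$ has the sign $\varepsilon$. Hence $\varepsilon\log|k|$ is strictly convex on every interval on which $k\ne0$. If $k$ has a zero, then $\varepsilon=-1$.

Apply (4.5) to the rows $-\delta,0,\delta$, and pass to first and second difference quotients. Let $\chi_1,\chi_2,\chi_3$ be non-negative test functions with disjoint supports, in increasing order. Integrating the $j$-th column against $\chi_j$ and letting $\delta\to0$, we obtain

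$$\varepsilon\det\big(\langle k^{(i-1)},\chi_j\rangle\big)_{i,j=1}^3\le0,\tag{6.3}$$

with derivatives in the sense of distributions.

Let $\chi,\tilde\chi$ be non-zero, non-negative test functions with disjoint supports, in this order, each supported in an interval on which $k\neq0$. Then $\langle k,\chi\rangle\langle k',\tilde\chi\rangle-\langle k,\tilde\chi\rangle\langle k',\chi\rangle$ has the sign $\varepsilon$. If $k$ has the same sign on both supports, this follows from the strict monotonicity of $(\log|k|)'$. Otherwise both terms are negative and $\varepsilon=-1$.

Fix a bounded open interval $I$. In (6.3), first let $\chi_2$ vary in $I$, with $\chi_1,\chi_3$ fixed. Then let $\chi_3$ vary in $I$, with $\chi_1,\chi_2$ fixed. We obtain constants such that

$$A_1k+B_1k'\le k''\le A_2k+B_2k'\quad\text{on }I.$$

Since $k'$ is a measure, so is $k''$. Hence $k'$ is locally bounded, and then so is $k''$. Thus $k'$ is locally Lipschitz, and locally $|k''|\le M(|k|+|k'|)$ almost everywhere.

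By Gronwall's inequality, $k$ and $k'$ have no common zero. Where $k\ne0$, the function $(\log|k|)'$ is strictly monotone and does not change sign, so it does not vanish. Hence $k'>0$, and $-\varepsilon z$ is strictly increasing.

At any three points $s_1<s_2<s_3$ where $k''$ exists, the same difference quotients give $\varepsilon\det(k^{(i-1)}(s_j))\le0$. After division of the $j$-th column by $k'(s_j)$, this says that $k''/k'$ is a concave function of $z$, on a dense subset of $z(R)$. This function extends to a continuous concave $\phi$. So (6.2) holds almost everywhere. Its right side is continuous, and hence $k\in C^2$.

$2^\circ\Rightarrow1^\circ$. Let $t_1<t_2$. The vector $(k(s+t_1),k(s+t_2))$ stays in an open half-plane. Its Wronskian does not vanish, because $z$ is injective. So its direction is strictly monotone in $s$, which gives (4.2).

We shall verify statement $4^\circ$ of theorem 4.6. Let $g$ be a positive combination of two translates of $k$. The quotient $g(s_0)/g'(s_0)$ is a mean of two values of $z$. So some positive multiple of a translate of $k$ has the same value and derivative as $g$ at $s_0$. After a translation, we may assume that it is $\lambda k$. We must show that $D=\lambda k-g\ge0$.

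By (6.2), $z'=1-z\phi(z)$. The right side is a locally Lipschitz function of $z$, and $z$ is not constant. Hence $z'$ never vanishes. Put

$$A=\phi'_+(z),\qquad B=\phi(z)-zA,\qquad\mathcal Ly=y''-By'-Ay,$$

where $\phi'_+$ is the right derivative. Then $\mathcal Lk=0$, and differentiation of (6.2) gives $\mathcal Lk'=0$ almost everywhere. These two solutions are independent, since $k'^2-kk''=k'^2z'$.

By concavity, $\phi(\zeta)\le A(s)\zeta+B(s)$ for all $\zeta\in z(R)$ and all $s$. Taking $\zeta=z(s+t)$, we see that $\mathcal Lk(\cdot+t)\le0$ for every $t$. Thus $\mathcal LD\ge0$. Since $D(s_0)=D'(s_0)=0$, variation of constants gives

$$D(s)=\int_{s_0}^s\frac{k'(s)\,(z(s)-z(\sigma))}{k'(\sigma)\,z'(\sigma)}\,\mathcal LD(\sigma)\,d\sigma.$$

The fraction has the sign of $s-\sigma$. Hence $D\ge0$. □

**Corollary 6.2.** *Let $\phi:R\to R$ be concave and non-decreasing, with $\phi(0)=0$. Then (6.2) has a solution with $k(0)=0$ and $k'(0)=1$ which is an increasing bijection of $R$. The operation corresponding to $k$ by (6.1) is commutative, associative and regular, has the neutral element $0$, and has the properties of* theorems 4.6 *and* 5.1.

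**Proof.** Solve $z'=1-z\phi(z)$ with $z(0)=0$. We have $0<z'\le1$, so $z$ is defined on all of $R$. Put $\kappa(\tau)=\exp\int_0^\tau\phi(z(\sigma))\,d\sigma$ and $k=z\kappa$. Then $k'=\kappa\ge1$, and statement $2^\circ$ of theorem 6.1 holds. Since $k(0)=0$, each row of the kernel has a zero. □

**Remark 6.3.** a) The function $\phi$ is determined on $z(R)$ by the operation, so corollary 6.2 gives an infinite-dimensional family. The $3\times3$ minors all vanish if and only if $\phi$ is affine on $z(R)$. The other kernels therefore cannot be obtained from the classical kernels $t+s$, $ts$ or $1+ts$ by changing the scales of $t$ and $s$.

b) Let $k\in C^4$. When the $t_i$ and the $s_j$ coalesce, the suitably normalized determinant in (4.5) tends to $\det(k^{(i+j)})_{i,j=0}^2$. Up to sign, this is the numerator in Nguyen's formula for the Ma–Trudinger–Wang tensor on null vectors ([16], theorem 1). The linear equations of [16], theorem 2, correspond to affine $\phi$.

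c) The following table lists some solutions of (6.2).

| $\phi(\zeta)$ | $k(\tau)$ | Duality |
|---|---|---|
| $0$ | $\tau$ | Fenchel conjugation |
| $\lambda\neq0$ | $(e^{\lambda\tau}-1)/\lambda$ | $\lambda$-duality [20] |
| $\zeta$ | $\sinh\tau$ | hyperbolic coupling [16] |
| $\zeta\wedge0$ | $\tau$ for $\tau\ge0$, $\sinh\tau$ for $\tau\le0$ | some $3\times3$ minors are non-zero |

Let us conclude with a family of kernels which have no zeros.

**Example 6.4.** Identify $\overline R$ with $[0,+\infty]$ by the exponential function. In this scale let $K(t,s)=(t+s)^{1/p}$ for $t,s>0$, where $p>0$. This kernel is regular, and the duality becomes

$$f^{(p)}(w)=\sup_{x\in E}\big(w(x)_+^p-f(x)\big)_+\qquad(f:E\to[0,+\infty]).\tag{6.4}$$

Let $g$ be a positive combination of two distinct rows. If $p\ge1$, then $g^p$ is concave and strictly increasing, with a positive limit at $0$. Its tangents therefore have the form $s\mapsto\lambda^p(t+s)$ with $\lambda,t>0$, and statement $4^\circ$ of theorem 4.6 holds. If $p<1$, then $g^p$ is strictly convex and $4^\circ$ fails. Hence *the duality theorem holds for (6.4) if and only if $p\ge1$.*

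Let $p\ge1$, and let $f$ be inf-compact on $R^n$, with $f(0)=0$. Denote by $\sigma_t$ the support function of $\{f\le t\}$, for $t>0$. Then *$f=(f^{(p)})^{(p)}$ if and only if these sets are convex and $t\mapsto\sigma_t(w)^p$ is concave for every $w$.*

Indeed, a non-negative, non-decreasing concave function on $(0,+\infty)$ is an infimum of functions $\lambda(t+s)$ with $\lambda,s>0$. This gives the "if" part. Conversely, let $0<\mu<1$ and $t=(1-\mu)t_1+\mu t_2$. The function $((1-\mu)\sigma_{t_1}^p+\mu\sigma_{t_2}^p)^{1/p}$ is the support function of a compact convex set, Firey's $p$-mean [6] of the two level sets. This set satisfies $w\le(t+s)^{1/p}$ whenever $h_{w,s}\le f$. So it lies in $\{f\le t\}$ if $f$ is $\Delta$-convex, which gives the required concavity.
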